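# Flow, Linear and Semidefinite Bounds for the Bisection of DeBruijn- and Shuffle-Exchange-Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann, Sensen and Timajev computed bisection widths of binary DeBruijn- and Shuffle-Exchange-Graphs with the VarMC flow bound, which outperformed a semidefinite bound on these graphs. We determine how far such bounds can be improved on the two families as the dimension tends to infinity. The VarMC-bound and the semidefinite bound with all triangle inequalities both tend to $1/(2\ln2)\approx72\%$ of the bisection width. No fixed level $r$ of the Sherali–Adams hierarchy is asymptotically exact: its relative gap is $2^{-\Theta(r)}$, and join/split branch&bound based on it needs doubly exponentially many subproblems in the dimension. In contrast, one fixed level of the Lasserre hierarchy is asymptotically exact. So is one fixed level of the linear hierarchy when the objective cut-off is lifted as a constraint.

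## 1 Introduction

We consider lower bounds on the bisection width $bw(G)$, the least number of edges between two halves of the node set of $G$. An exact algorithm spends most of its time proving that a known bisection is optimal, so its reach depends on these bounds.

Sensen [14] generalized the clique embedding bound [11] to the *VarMC-bound*. Sellmann, Sensen and Timajev [13] approximate it inside a branch&bound algorithm and solve the DeBruijn graph of dimension 9 and the Shuffle-Exchange graphs of dimensions 9 and 10. In dimension 8, their bound reaches about 92% of the optimum, against about 65% for the semidefinite routine of Karisch, Rendl and Clausen [7]. We ask whether this advantage persists, and which polynomial-time bounds close the remaining gap.

For the DeBruijn graph of dimension $n$, the clique embedding gives $bw\ge 2^n/n$. Feldmann, Monien, Mysliwietz and Tschöke [3] construct bisections with asymptotically $2\ln2\cdot2^n/n$ edges for infinitely many $n$. The standard ways to strengthen a relaxation are the hierarchies of Sherali and Adams [15] and of Lasserre [10]. Their known gaps for partitioning problems [1, 5, 9] concern random or specially built instances. Closest in form to our results is the work of Karlin, Mathieu and Nguyen [8] on Knapsack. They separate the two hierarchies, and remark that the linear one improves when the objective becomes a constraint. We know of no earlier analysis of these hierarchies on the graphs of [13].

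We show that every fixed linear level misses a constant fraction of the bisection width, and we determine the order of the exponent of this fraction. A fixed semidefinite level misses only $o(1)$. The proof includes that the constant of [3] is optimal. That fact needs only a short Local Lemma argument, but the degree of the argument grows with the precision. Our main task is to find a certificate whose degree does not.

Section 2 defines the bounds and states the main theorem. Section 3 constructs fractional solutions, and Section 4 constructs the certificate. Section 5 treats branch&bound, and Section 6 the semidefinite bound with triangle inequalities.

## 2 Bounds on Graph Bisection

Let $V=\{0,1\}^n$ and $N=2^n$. The graph $DB_n$ has a *shift edge* from $v_1\dots v_n$ to $v_2\dots v_na$ for each $a\in\{0,1\}$. The graph $SE_n$ has only the shift edges with $a=v_1$, together with *exchange edges* between words that differ in the last bit only. We keep loops and parallel edges. Throughout, $G$ is one of these graphs, $\mu\in\{2N,N\}$ is its number of shift edges, and
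$$b=\mu\ln 2/n .$$

We use polynomials in variables $y_v$, reduced by $y_v^2=y_v$, and write $y_S=\prod_{v\in S}y_v$. A *conjunction* is a product of terms $y_v$ and $1-y_v$ on distinct nodes. Set
$$\beta=\frac1N\sum_vy_v-\frac12,\qquad \mathrm{cut}=\sum_{\{u,v\}\in E}(y_u-y_v)^2 .$$
A *level-$r$ solution* is a linear functional $L$ on polynomials of degree at most $r$ such that $L(1)=1$, $L$ is nonnegative on conjunctions, and $L(\beta y_S)=0$ for $|S|<r$. We compare the following lower bounds on $bw=bw(G)$.

- $LP_r$, the Sherali–Adams bound, is the minimum of $L(\mathrm{cut})$ over level-$r$ solutions.
- $SDP_r$, the Lasserre bound, requires in addition that $L(f^2)\ge0$ for $\deg f\le r/2$.
- $LP_r^+$ is the least $B$ for which a level-$r$ solution satisfies $L(P\cdot(B-\mathrm{cut}))\ge0$ for all conjunctions $P$ of degree at most $r-2$.
- $SDP_\triangle$ is the minimum of $\sum_{\{u,v\}\in E}(1-X_{uv})/2$ over positive semidefinite $X$ with unit diagonal and zero row sums that satisfy all triangle inequalities $X_{uv}+X_{uw}+X_{vw}\ge-1$ and $X_{uv}+X_{uw}-X_{vw}\le1$.
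- $VarMC$ is the maximum of $\frac N2\sum_us_u$ such that every node $u$ can simultaneously send $s_u\ge0$ units to every other node with congestion at most 1.

The relaxations $LP_3$ and $SDP_\triangle$ yield pseudometrics $l(u,v)=L((y_u-y_v)^2)$ and $l(u,v)=(1-X_{uv})/2$, with $\sum_vl(u,v)=N/2$ for each $u$. Summing $l$ along flow paths shows that both bounds are at least $VarMC$.

**Theorem 1.** *There are constants $r_0$, $C$ and $\theta<1$ such that the following holds for $G=DB_n$ and $G=SE_n$ as $n\to\infty$.*

*a) For each fixed $r\ge3$ and all large $n$,* $\ (1-C\theta^r)\,bw\le LP_r\le(1-9\cdot10^{-r})\,bw$.

*b) $SDP_{r_0}$, $LP^+_{r_0}$ and $bw$ all equal $(1+o(1))\,b$.*

*c) $VarMC$ and $SDP_\triangle$ both equal $\big(\frac1{2\ln2}+o(1)\big)\,bw$.*

## 3 Limits of the Linear Bounds

The bisections of [3] separate the words that contain a required substring from those that do not. We randomize this construction and then perturb its moments by a periodic factor.

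Let $\ell=\lceil6\log_2n\rceil$ and $k=n-\ell$. Let $K(v)$ be the set of substrings of length $\ell$ in $v_1\dots v_{n-1}$, padded to size $k$ with tokens private to $v$. Put $K(S)=\bigcup_{v\in S}K(v)$. Two given positions of a random word carry equal substrings with probability $2^{-\ell}$. Union bounds give:

**(K1)** For each $u$, the set $K(v)$ meets $K(u)$ for only an $O(n^{-4})$ fraction of the nodes $v$.

**(K2)** With $O(Nn^{-4})$ exceptions, $|K(u)\cup K(v)|$ is $k+1$ on shift edges and $k$ on exchange edges.

For $0\le\varepsilon\le10^{-r}$, define
$$g(s)=2^{-s}(1+\varepsilon\sin2\pi s),\qquad L_\varepsilon(y_S)=g(|K(S)|/k).$$

**Lemma 1.** *$L_\varepsilon$ is nonnegative on conjunctions of degree at most $r$. For fixed $r$ and $|S|<r$, we have $L_\varepsilon(\beta y_S)=O(n^{-4})$. Moreover, $L_\varepsilon(\mathrm{cut})=(1-2\pi\varepsilon/\ln2+o(1))\,b$.*

*Proof.* Since $|\ln2-2\pi i|<10\ln2$, we have $(-1)^jg^{(j)}\ge0$ for $j\le r$.

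Consider a conjunction $P=y_S\prod_{v\in T}(1-y_v)$. For $a\in[0,1]^T$, let $\varphi(a)$ be the expectation of $|K(S\cup U)|/k$, where $U$ contains each $v\in T$ independently with probability $a_v$. A token outside $K(S)$ contributes $(1-\prod(1-a_v))/k$, where the product runs over the nodes of $T$ that carry it. So for $\emptyset\ne B\subseteq T$, the mixed derivative satisfies $(-1)^{|B|-1}\partial_B\varphi\ge0$. Now
$$L_\varepsilon(P)=(-1)^{|T|}\int_{[0,1]^T}\partial_T(g\circ\varphi),\qquad \partial_T(g\circ\varphi)=\sum_{\mathcal B}g^{(|\mathcal B|)}(\varphi)\prod_{B\in\mathcal B}\partial_B\varphi,$$
where $\mathcal B$ runs over the partitions of $T$. Every nonzero term has sign $(-1)^{|T|}$, so $L_\varepsilon(P)\ge0$.

The second claim follows from (K1) and $g(s+1)=g(s)/2$. The third follows from (K2) and $2(g(1)-g(1+1/k))=(\ln2-2\pi\varepsilon)/k+O(k^{-2})$. ∎

The balance equations must hold exactly. The next lemma repairs them; see [9] for this issue in the semidefinite setting.

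**Lemma 2.** *Fix $r$, and let the number $N$ of variables be even and large. Suppose that $L(1)=1$, that $L$ is nonnegative on conjunctions of degree at most $r$, and that $|L(\beta y_S)|\le\eta$ for $|S|<r$. Then some level-$r$ solution differs from $L$ by $O_r(\eta)$ on every monomial of degree at most $r$.*

*Proof.* Put $P_S=\prod_{v\in S}(y_v-\beta)$ and $\tilde L(y_S)=L(P_S)$. The difference $P_S-y_S$ is $\beta$ times a polynomial of degree less than $r$ whose absolute coefficient sum is $O_r(1)$. Hence $\tilde L-L=O_r(\eta)$ on monomials. From $\frac1N\sum_v(y_v-\beta)=\frac12$ we obtain, for $|S|<r$,
$$\tilde L(\beta y_S)=\frac1N\sum_{v\in S}L\big(P_S(1-y_v+\beta)\big)=\frac1N\sum_{v\in S}L\big(\beta\,P_{S\setminus v}\,(2y_v-1-\beta)\big)=O_r(\eta/N).$$
So iterating $L\mapsto\tilde L$ converges to an exactly balanced functional within $O_r(\eta)$ of $L$. A uniformly random bisection gives each conjunction of degree at most $r$ probability at least $3^{-r}$. Mixing it in with weight $O_r(\eta)$ restores nonnegativity. ∎

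The functional $L_0$ is a true distribution. Mark each token independently with probability $1-2^{-1/k}$, and set $y_v=1$ if $K(v)$ contains no mark. By (K1), $L_0(\beta^2)=O(n^{-4})$, so moving $O(N/n^2)$ nodes on average gives a bisection. Taking $\varepsilon=0$ and $\varepsilon=10^{-r}$, we conclude that
$$bw\le(1+o(1))\,b,\qquad LP_r\le(1-9.06\cdot10^{-r}+o(1))\,b. \tag{1}$$

## 4 A Certificate of Bounded Degree

### 4.1 The Formulation

We write $f\succeq g$ if $f-g$ is a nonnegative combination of conjunctions plus a multiple of $\beta$, **with all degrees bounded independently of $n$**. Equations are read modulo such multiples of $\beta$. By LP duality, $f\succeq0$ means that $L(f)\ge0$ for all solutions of some fixed level.

Products of polynomials $\succeq0$ are again $\succeq0$, but squares need not be. We write $f=O(F)$ if $-CF\preceq f\preceq CF$ for a constant $C$. These estimates may be multiplied, because
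$$(F-f)(F_1+f_1)+(F+f)(F_1-f_1)=2(FF_1-ff_1).$$

Take a uniformly random two-sided infinite binary word. Let $Y_t$ be the variable $y_v$ of the substring $v$ at positions $t+1,\dots,t+n$, and let $\bar Y_t=1-Y_t$. We write $\langle\cdot\rangle$ for the average over the word, which is again a polynomial in $y$. We calculate with these averages much as with densities in flag algebras [12].

Choose $m\ge n$. Averages are shift invariant and $\langle Y_t\rangle=\frac12$. They also satisfy *independence*: $\langle fg\rangle=\langle f\rangle\langle g\rangle$ if $f$ involves only times $\le t$ and $g$ only times $\ge t+m$.

Let $D_t=Y_t\bar Y_{t+1}$ and $U_t=\bar Y_tY_{t+1}$ indicate descents and ascents, so that $D_t-U_t=Y_t-Y_{t+1}$. Define $\lambda$ and $x$ by
$$\lambda=\langle D_0\rangle=\langle U_0\rangle=\tfrac12(1+x)(1-2^{-1/m}).$$
Thus $1+x\succeq0$. The cut polynomial of $DB_n$ is $4N\lambda$. Every edge of $DB_n$ can be routed in $SE_n$ along a shift edge and at most one exchange edge, with congestion 2. So for both graphs,
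$$\mathrm{cut}\succeq(1+x)\,b^*,\qquad\text{where } b^*=\mu(1-2^{-1/m}). \tag{2}$$

By (1), we cannot have $x\succeq0$ when $m=n+O(1)$. It does hold after multiplication by a positive polynomial.

**Theorem 2.** *There is a constant $c>0$ such that for all large $n$ there are $m=n+O(1)$, a number $q\ge c$, and polynomials $Q,\Gamma$ of bounded degree with*
$$c\preceq Q\preceq1,\qquad\Gamma\succeq\tfrac16,\qquad xQ\succeq0,\qquad xQ\succeq c\,\Gamma^2(Q-q)^2 .$$

A prime denotes the substitution $y\mapsto1-y$. It preserves $\succeq$ and $x$. Define the *defect*
$$d_u=\langle Y_0\bar Y_uY_m\rangle,\qquad d=\frac1m\sum_{0\le u<m}d_u .$$
The defect $d$ nearly vanishes on the substring cuts, and $d'$ nearly vanishes on their complements. We prove Theorem 2 through four lemmas. Lemmas 3–5 give an inequality that is sharp when $d$ is small. Lemma 6 covers the case where neither defect is small.

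### 4.2 The Inequality for Small Defect

**Lemma 3.** *We have $d_s\preceq12d$ and $\langle Y_0\bar Y_sY_t\rangle\preceq48d$ for $0\le s\le t\le m$.*

*Proof.* Let $s-m<u\le s$. Distinguishing whether $Y_u=0$, $Y_{u+m}=0$, or neither, we get
$$\tfrac14d_s=\langle Y_{-m}Y_0\bar Y_sY_mY_{2m}\rangle\preceq2d_{u\bmod m}+d_{s-u}.$$
Averaging over $u$ gives the first claim. Distinguishing the values of $Y_m$ gives $\frac12\langle Y_0\bar Y_sY_t\rangle=\langle Y_0\bar Y_sY_tY_{t+m}\rangle\preceq d_s+d_{m-t}$. ∎

For a constant $M$ dividing $m$, we use a grid of step $h=m/M$. Its cells are $I_j=\{jh,\dots,(j+1)h-1\}$. Put
$$Z_j=Y_{jh},\quad H_j=Z_0\cdots Z_j,\quad R_j=\sum_{t\in I_j}D_t,\quad\delta=1-4\langle H_M\rangle,\quad A=\langle R_0Z_1\rangle.$$
Since $\delta=4\langle Y_0Y_m-H_M\rangle$, we have $0\preceq\delta\preceq1$. Telescoping gives $Z_j\bar Y_u\preceq R_j$ for $u\in I_j$. Therefore
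$$d\preceq\delta+A,\qquad A\preceq h\lambda\preceq(1+x)\frac{\ln2}{2M}. \tag{3}$$

In the rest of this subsection, $M=1000$. We use a time horizon $Tm$, where the constant $T$ is chosen below. Degrees may depend on $T$. The constants in $O(\cdot)$ do not, while those in $O_T(\cdot)$ may. Define
$$w_t=2^{1+t/m},\quad p_t=\langle H_{\lfloor t/h\rfloor}Y_t\rangle,\quad\rho_t=w_tp_t,\quad\gamma_s=w_s\langle Y_0Y_s\rangle,\quad\Gamma=\frac1m\sum_{0\le s<m}\gamma_s .$$
Then $\rho_0=\gamma_0=1$ and $\rho_m=1-\delta$. Keeping only the factors $Y_{jm}$ shows that $0\preceq\rho_t\preceq2$.

Since $\langle Y_0Y_s\rangle=\langle\bar Y_0\bar Y_s\rangle$, we have $\Gamma'=\Gamma$. Two of $Y_0,Y_s,Y_{2s}$ agree, so $4\langle Y_0Y_s\rangle+2\langle Y_0Y_{2s}\rangle\succeq1$. Summing over $0\le s<i/2$ gives, for every $i\ge1$,
$$\sum_{0\le s<i}\langle Y_0Y_s\rangle\succeq i/12,\qquad\text{and hence}\quad\tfrac16\preceq\Gamma\preceq2. \tag{4}$$

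For a number $a$, we write $f\approx a$ if $\Gamma(f-a)=O_T(d)$. For bounded polynomials and numbers, this relation is preserved by averages and by boundedly many sums and products.

**Lemma 4.** *Let $0\le t,u\le(T+1)m$ and $|t-u|\le2m$. Then $\Gamma(\rho_t-\rho_u)=O(d)$. Moreover, $\rho_t\approx1$, $\Gamma\approx1$, and $\gamma_s\approx1$ for $0\le s\le m$.*

*Proof.* We first show that
$$\rho_t\gamma_s=\rho_{t+m+s}+O(d)\qquad(0\le s\le m). \tag{5}$$
By independence, the two main terms are $w_{t+m+s}$ times the averages of
$$P_1=H_{\lfloor t/h\rfloor}Y_tY_{t+m}Y_{t+m+s},\qquad P_2=H_{\lfloor(t+m+s)/h\rfloor}Y_{t+m+s}.$$
Each $P_i-P_1P_2$ is nonnegative and is bounded by a sum of at most $2M+2$ terms $P_i\bar Y_z$ with $t\le z\le t+m+s$. Such a time $z$ lies between two times of $P_i$ that are at most $m$ apart and not earlier than $t-m$. Keep these three factors and all $Y_{jm}$ with $0\le jm\le t-2m$. By Lemma 3 and independence, the average is $\preceq48d\cdot2^{2-t/m}$. As $w_{t+m+s}\le2^{3+t/m}$, this proves (5).

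For $s=0$, (5) says that $\rho$ has period $m$ up to $O(d)$. Averaged over $s$, it says that $\Gamma\rho_t$ equals the mean of $\rho_{t+m},\dots,\rho_{t+2m-1}$ up to $O(d)$. These two facts give the first claim. The others follow from $\rho_0=1$ and from (5) with $t=0$. ∎

**Lemma 5.** *Let $\kappa=m(2^{1/m}-1)$ and $Q_0=\frac\kappa m\sum_{0\le t<(T-1)m}\rho_t$. There are constants $T\ge2$ and $C_1\ge1$ such that, for all large $m\ge n$ divisible by 1000, the polynomial $Q_1=\Gamma Q_0+C_1^2d^2$ satisfies*
$$xQ_1\succeq d/2-2C_1^2d^2 .$$

*Proof.* Let $T=2J-1$ with $J\ge100$. Since $\kappa\to\ln2$, we may assume $\kappa\le0.7$. Set $\omega_j=w_{(j+1)h}$ and $a_j=\omega_j\langle H_{j+1}R_j\rangle\succeq0$. For $j\ge M$, set
$$E_j=\sum_{t\in I_j}w_{t+1}\langle(H_{j-M}-H_j)Y_{t-m}D_t\rangle\succeq0,\qquad W_j=\sum_{t\in I_j}w_{t+1}(\bar Y_{t-m}D_t-U_t).$$
All sums over $j$ below run over $M\le j<TM$.

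*Step 1: An identity.* For $t\in I_j$, we have $\lambda p_{t-m}=\langle H_{j-M}Y_{t-m}D_t\rangle$ and $p_t-p_{t+1}=\langle H_j(D_t-U_t)\rangle$. Thus
$$\sum_{t\in I_j}w_{t+1}(\lambda p_{t-m}-p_t+p_{t+1})=E_j-\langle H_jW_j\rangle .$$
The summand on the left equals $\frac\kappa mx\rho_{t-m}+\frac\kappa m(\rho_{t-m}-\rho_t)-(\rho_t-\rho_{t+1})$. We sum over $j$, multiply by $\Gamma$, and apply Lemma 4 at both ends of the telescoping sums:
$$x\Gamma Q_0=(1-\kappa)\Gamma(1-\rho_{Tm})+\Gamma\sum_j\big(E_j-\langle H_jW_j\rangle\big)+O(d). \tag{6}$$
The terms $W_j$ account for changes between grid points. We bound them using $H_j=H_{j+1}+H_j\bar Z_{j+1}$.

*Step 2: Cells that end with 1.* Here ascents and descents balance, that is, $H_{j+1}\sum_{t\in I_j}U_t=H_{j+1}R_j$. The weights in a cell differ by a factor of at most $2^{1/M}$. By independence,
$$w_{t+1}\langle H_{j+1}\bar Y_{t-m}D_t\rangle\preceq w_{t+1}\langle H_{j-M}\bar Y_{t-m}\rangle\langle D_tZ_{j+1}\rangle\preceq\big(2^{1+1/M}\rho_{(j-M)h}-2\rho_{t-m}\big)\langle D_tZ_{j+1}\rangle.$$
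The last bracket is $\approx2^{1+1/M}-2\le0.002$, and $\sum_{t\in I_j}\langle D_tZ_{j+1}\rangle=A$. Therefore
$$\Gamma\langle H_{j+1}W_j\rangle\preceq\Gamma(0.002A-0.99a_j)+O_T(dA). \tag{7}$$

*Step 3: Cells that end with 0.* We claim two bounds, valid before averaging:
$$W_j\preceq\omega_j,\qquad H_jW_j\preceq1.001\,\omega_jH_jR_{j-M}. \tag{8}$$
For $c_t\succeq0$ with $c_{jh-1}=0$, summation by parts gives
$$\sum_{t\in I_j}c_t(D_t-U_t)\preceq\sum_{t\in I_j}(c_t-c_{t-1})Y_t.$$
The choice $c_t=w_{t+1}$ on $I_j$ gives the first bound. For the second, take $c_t=H_jw_{t+1}\bar Y_{t-m}$. The left side is then $\succeq H_jW_j$, and $c_{jh}=0$. For the other $t\in I_j$,
$$(c_t-c_{t-1})Y_t\preceq H_j\big(\omega_jD_{t-m-1}+(w_{t+1}-w_t)\bar Y_{t-m}\big).$$
Now use $H_j\bar Y_{t-m}\preceq H_jR_{j-M}$ and $\sum_{t\in I_j}(w_{t+1}-w_t)\le\omega_j/M$. This proves (8).

Let $F_j=\frac1{4M}\sum_{i=1}^MZ_{j+i}$. We combine the two bounds in (8) with weights $F_j$ and $1-F_j$. Using $H_j\preceq H_{j-M+1}$, independence, and $\omega_j=2\omega_{j-M}$, we get
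$$\langle H_j\bar Z_{j+1}W_j\rangle\preceq\omega_j\langle H_j\bar Z_{j+1}F_j\rangle+2.002\,a_{j-M}\langle\bar Z_{j+1}(1-F_j)\rangle. \tag{9}$$
For $0<i<M$, we have $\langle\bar Z_0Z_i\rangle+\langle\bar Z_0Z_{M-i}\rangle\succeq\langle\bar Z_0Z_M\rangle=\frac14$. Hence $\langle\bar Z_{j+1}F_j\rangle\succeq\frac{M-1}{32M}\ge\frac1{40}$, and the last term of (9) is $\preceq0.96\,a_{j-M}$.

We sum the other term of (9) over $j$ and group by the factor $Z_i$ coming from $F_j$. For fixed $i$, only $i-M\le j<i$ occur. For these $j$ we have $\omega_j\le w_{ih}$, and the terms $H_j\bar Z_{j+1}=H_j-H_{j+1}$ telescope. The sum is therefore $\preceq$
$$\frac1{4M}\sum_{i=M}^{(T+1)M-1}w_{ih}\langle(H_{i-M}-H_i)Z_i\rangle=\frac1{4M}\sum_{i=M}^{(T+1)M-1}\big(\rho_{(i-M)h}-\rho_{ih}\big).$$
Lemma 4 now gives
$$\Gamma\sum_j\langle H_j\bar Z_{j+1}W_j\rangle\preceq\tfrac14\Gamma(1-\rho_{Tm})+0.96\,\Gamma\sum_ja_{j-M}+O(d). \tag{10}$$

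*Step 4: The gain grows with the horizon.* We insert (7) and (10) into (6). Since $a_i\preceq4A$ for $i<M$,
$$x\Gamma Q_0\succeq0.05\,\Gamma(1-\rho_{Tm})+\Gamma\sum_j\big(0.03(E_j+a_j)-0.002A\big)-4M\Gamma A+O(d)+O_T(dA).$$
For $t\in I_j$, independence gives
$$p_{t-m}\langle D_tZ_{j+1}\rangle\preceq\langle(H_{j-M}-H_j)Y_{t-m}D_t\rangle+\langle H_{j+1}D_t\rangle.$$
Sum this with weights $w_{t+1}\ge2w_{t-m}$ and use $\rho_{t-m}\approx1$. The result is $\Gamma(E_j+a_j)\succeq2\Gamma A+O_T(dA)$.

Keeping only the $J$ independent blocks $[2im,(2i+1)m]$ shows that $\rho_{Tm}\preceq(1-\delta)^J$. By Lemma 3, $\delta=O(d)$. So $1-\rho_{Tm}\succeq J\delta+O_T(d\delta)$.

With $\Delta=\delta+A$, these estimates give
$$x\Gamma Q_0\succeq0.05J\,\Gamma\Delta+O(d)+O_T(d\Delta).$$
Recall that $\Gamma\succeq\frac16$ and $d\preceq\Delta$, and that the constant in $O(d)$ does not depend on $J$. We fix $J$ so large that $x\Gamma Q_0\succeq(1-C_1d)\Delta$ for some constant $C_1\ge1$.

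By Bernstein's theorem, a polynomial that is positive on $[0,1]$ is a nonnegative combination of terms $z^i(1-z)^j$. Hence $1-C_1d+C_1^2d^2\succeq\frac12$. Finally, $\Delta\preceq2+x$ by (3). Thus $x\Gamma Q_0\succeq d/2-C_1^2d^2(2+x)$. ∎

### 4.3 The Inequality for Large Defects

**Lemma 6.** *If $m$ is even, then $d+d'\succeq1/300$. For every constant $M\ge2$ dividing $m$, we have $dd'\preceq102x+104/M$, with degree depending only on $M$.*

*Proof.* We first consider true random processes. Let $(Z_i)$ be stationary and binary with mean $\frac12$, and let $(Z_i)_{i\le0}$ be independent of $(Z_i)_{i\ge M}$. Put $\nu=\Pr[Z_0=1,Z_1=0]$. Define $\delta,\delta'\in[0,1]$ as above, with probabilities in place of averages, and let $\sigma=\min(\delta,\delta')$. We claim that
$$\nu\ge(1-\tau)\tau^M\qquad\text{if }0<\tau<1\text{ and }\tau^{2M}\ge(1-\sigma)/4. \tag{11}$$
The case $M=2$, $\tau=2^{-1/2}$ is due to Gandolfi, Keane and de Valk [4]. We use the induction behind the Lovász Local Lemma [2]. A related recursion for word overlaps appears in [16].

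Let $u_i$ be the probability that $Z_0,\dots,Z_i$ has no descent, with $u_i=1$ for $i\le0$. Then $u_{i+1}\ge u_i-\nu u_{i-M}$. If $\nu\le(1-\tau)\tau^M$, induction gives $u_{i+1}\ge\tau u_i$, so $u_i\ge\tau^i$. On the other hand, only $i+2$ sequences have no descent. Each is constant on all but at most one of the independent blocks $[2jM,(2j+1)M]$ that it covers. Thus $u_i\le(i+2)((1-\sigma)/4)^{i/(2M)-2}$ for large $i$, which forces $\tau^{2M}\le(1-\sigma)/4$. This proves (11) under strict inequality, and the boundary case follows by continuity.

For $M=2$, take $\tau=2^{-1/2}$. Counting disagreements among three consecutive values gives
$$\Pr[101]+\Pr[010]=2\nu-\tfrac14>\tfrac1{25}. \tag{12}$$
For general $M$, take $\tau=e^{-s/M}$ with $s=\ln2+\sigma/4$. Then $M\nu\ge se^{-s}-1/(4M)$. The derivative of $se^{-s}$ exceeds $0.02$ on $[\ln2,\ln2+\frac14]$, so
$$2M\nu/\ln2>1+\delta\delta'/100-1/M. \tag{13}$$

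Next we transfer these inequalities. For a finite binary word $\alpha$, let $z_\alpha$ be the average of the conjunction saying that the grid variables $Z_0Z_1\dots$ begin with $\alpha$. We claim that a fixed polynomial $F(z)$ that is strictly positive on all the processes above satisfies $F(z)\succeq0$.

Otherwise there are solutions $L_r$ of levels $r\to\infty$, for some $n$ and $m$ depending on $r$, with $L_r(F(z))<0$. Along a subsequence, their values converge on every monomial in the $z_\alpha$. The limit is nonnegative on all products of terms $z_\alpha$ and $1-z_\alpha$. By the multidimensional Hausdorff moment theorem [6] and Kolmogorov's extension theorem, such a normalized functional is integration against a probability measure on the product of the intervals $[0,1]$.

Normalization, consistency, stationarity, mean $\frac12$ and independence are countably many polynomial equations in the $z_\alpha$. Each holds modulo $\beta$, so the square of each has integral zero. The measure is therefore supported on laws of the processes above. Then $F$ has a positive integral, a contradiction.

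Now (12) gives $d_{m/2}+d'_{m/2}\succeq1/25$, and Lemma 3 yields the first assertion. As $\langle Z_0\bar Z_1\rangle\preceq h\lambda$, (13) and (3) give $x+1/M\succeq\delta\delta'/100\succeq0$. Again by (3),
$$dd'\preceq\delta\delta'+2(1+x)/M\preceq102x+104/M.\qquad∎$$

*Proof of Theorem 2.* Take $T$, $C_1$, $Q_1$ and $\Gamma$ from Section 4.2. Multiply Lemma 5 by $d'^2$, multiply its primed version by $d^2$, and add. Applying Lemma 6 with a new constant $M'$ gives
$$x(Q_1d'^2+Q_1'd^2)\succeq\tfrac12dd'(d+d')-4C_1^2(dd')^2\succeq dd'\Big(\frac1{600}-4C_1^2\Big(102x+\frac{104}{M'}\Big)\Big).$$
Fix $M'$ large, and let $m$ be the least multiple of $1000M'$ with $m\ge n$. Then
$$Q=Q_1d'^2+Q_1'd^2+408C_1^2dd'\qquad\text{satisfies}\qquad xQ\succeq dd'/1000\succeq0. \tag{14}$$
Clearly $Q=O_T(1)$. By (4) with $i=m/1000$, the polynomial $Q_0$ is $\succeq$ a positive constant, and so are $Q_1$ and $Q_1'$. Hence $Q\succeq c_1(d+d')^2\succeq c_1/300^2$ for a constant $c_1>0$.

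Expanding the product gives $d_u'=\frac34-\gamma_u/w_u-\gamma_{m-u}/w_{m-u}-d_u$. By Lemma 4, $d'\approx d^*$, where
$$d^*=\frac1m\sum_{0\le u<m}\Big(\frac34-\frac1{w_u}-\frac1{w_{m-u}}\Big)\longrightarrow\frac34-\frac1{2\ln2}>0.$$
Since $d\approx0$, we get $Q\approx q:=\kappa(T-1)(d^*)^2$, that is, $\Gamma(Q-q)=O_T(d)$. The left side is invariant under priming, so it is also $O_T(d')$. Multiplying the two estimates gives $\Gamma^2(Q-q)^2=O_T(dd')$. Together with (14), this proves the theorem after scaling $Q$ and $q$ by a constant. ∎

### 4.4 Proof of Theorem 1 a) and b)

We use (2) and Theorem 2, and note that $b^*=(1+o(1))b$.

*The linear bound.* For every $i\ge1$,
$$x=xQ\sum_{j<i}(1-Q)^j+x(1-Q)^i\succeq-(1-c)^i,$$
with a certificate of degree $O(i)$. Hence $LP_r\ge(1-C\theta^r)b^*$ for suitable constants $C$ and $\theta<1$.

*The lifted cut-off.* At a sufficiently large fixed level, a solution for the value $B$ satisfies
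$$B\,L(Q)\ge L(Q\cdot\mathrm{cut})\ge b^*L(Q+xQ)\ge b^*L(Q).$$
Since $L(Q)\ge c$, we get $B\ge b^*$.

*The semidefinite bound.* For a constant $i$, define
$$R=(1-Q)^{2i}(1-Q/q)^2,\qquad S=\sum_{j<2i}(1-Q)^j+(1-Q)^{2i}(2/q-Q/q^2).$$
Then $1=QS+R$, and $S\succeq1-(1-c)^{2i}/c^2\ge\frac12$ for large $i$.

Let $L$ be a semidefinite solution of sufficiently large fixed level. Conjunctions are idempotent, so $L(f^2g)\ge0$ whenever $g\succeq0$ and the degrees fit within the level. As $R$ is a square and $1+x\succeq0$, we have $L(xR)\ge-L(R)$. Multiplying $(1-Q)^{2i}\preceq36(1-c)^{2i}\Gamma^2$ by the square $(1-Q/q)^2$ gives
$$L(R)\le36c^{-2}(1-c)^{2i}L\big(\Gamma^2(Q-q)^2\big)\le36c^{-3}(1-c)^{2i}L(xQ).$$
For a sufficiently large constant $i$, it follows that
$$L(x)=L(xQS)+L(xR)\ge\big(\tfrac12-36c^{-3}(1-c)^{2i}\big)L(xQ)\ge0.$$

So for some constant $r_0$, both $SDP_{r_0}$ and $LP^+_{r_0}$ lie between $b^*$ and $bw$. With (1), this proves b). Part a) follows from b), (1) and the linear bound above, after increasing $C$. ∎

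## 5 Consequences for Branch&Bound

The algorithm of [13] branches on whether two nodes are *joined* ($y_u=y_v$) or *split* ($y_u+y_v=1$). We define the level-$r$ bound of a subproblem by adding its equations to $LP_r$, multiplied by all monomials of degree less than $r$.

For $r\ge3$, this dominates the VarMC-bound of the subproblem, because the pseudometric of Section 2 is 0 on joined pairs and 1 on split pairs. It also covers the forcing moves of [13]. These discard a split when residual flow between the two nodes raises its bound far enough.

**Theorem 3.** *Fix $r\ge3$. Consider a join/split branch&bound algorithm that branches on pairs not determined by earlier decisions. Suppose that it discards a subproblem only if its level-$r$ bound exceeds $(1-8\cdot10^{-r})\,bw$. Then on $DB_n$ and $SE_n$ it generates $2^{\Omega_r(2^n/n)}$ subproblems.*

*Proof.* Consider a subproblem at depth $t=O(N/n)$. Fix values of at most $2t$ nodes that satisfy its equations. Fix at most $2t$ further nodes so that equally many are set to 0 and to 1.

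Restrict $L_\varepsilon$, with $\varepsilon=10^{-r}$, to the remaining nodes. Its balance error there is $O_r(n^{-4}+t/N)$. Apply Lemma 2 and substitute the fixed values. Since $G$ has bounded degree, this gives a solution of the subproblem with cost at most
$$(1-9.06\cdot10^{-r}+o(1))\,b+O_r(t).$$
By Theorem 1 b), no subproblem of depth at most $c_rN/n$ can be discarded, for some $c_r>0$ and all large $n$. So the search tree contains a complete binary tree of that depth. ∎

## 6 Comparison with the Triangle Semidefinite Bound

It remains to prove Theorem 1 c). Route one unit between each ordered pair of nodes by shifting in the bits of the destination [11]. The congestion is $nN/2$ in $DB_n$ and $nN$ in $SE_n$. Hence
$$SDP_\triangle\ge VarMC\ge\mu/(2n)=b/(2\ln2).$$

For the converse, let $X_{uv}=|K(u)\cap K(v)|/k$. This is a Gram matrix with unit diagonal and nonnegative entries. Also, $1-X_{uv}=|K(u)\triangle K(v)|/(2k)$ is a pseudometric, so all triangle inequalities hold. By (K1), the row averages of $X$ are $O(n^{-4})$.

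Let $\Pi$ be the projection orthogonal to the all-ones vector, and put
$$\tilde X=\Pi\big((1-n^{-2})X+\Lambda\big)\Pi$$
with $\Lambda$ diagonal. The conditions $\tilde X_{vv}=1$ have the form
$$(1-2/N)\Lambda_{vv}+\operatorname{tr}\Lambda/N^2=n^{-2}+O(n^{-4}).$$
Their solution satisfies $\Lambda_{vv}=n^{-2}+O(n^{-4})>0$. So $\tilde X$ is positive semidefinite, with unit diagonal and zero row sums.

Its off-diagonal entries are $(1-n^{-2})X_{uv}+O(n^{-4})$, so the triangle inequalities still hold for large $n$. By (K2), its cost is $\mu/(2k)+O(N/n^2)=(1+o(1))\mu/(2n)$. With Theorem 1 b), this proves c). ∎

## 7 Conclusions

On binary DeBruijn- and Shuffle-Exchange-Graphs, the quality of the VarMC-bound falls from about 92% in dimension 8 to about 72% in the limit. Semidefiniteness with triangle inequalities does not change this limit. Fixed higher levels of the linear hierarchy reduce the gap exponentially but never remove it, and their join/split search trees remain doubly exponential in the dimension. A fixed semidefinite level removes the gap asymptotically, and so does a fixed linear level with the cut-off lifted.

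We have not computed $r_0$, and our proof gives a value far beyond practical use. Asymptotic exactness also does not yield the exact width in a given dimension. The least sufficient level remains open. Since branch&bound always has a cut-off at hand, it would be interesting to know how much lifting it helps at small levels.
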